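\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{times}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\ent}{\mathrm{Ent}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fa}{\mathfrak{a}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Log-concave Langevin dynamics commutes with the heat flow\\ up to a dimension-free error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ have a log-concave density in $\RR^n$. We prove that the proximal sampler, which adds Gaussian noise and resamples from the posterior, follows the Langevin diffusion of $\mu$ at all times. For an initial law with finite second moments and finite relative entropy, the error is bounded in terms of this entropy, the step size and the number of steps alone. It follows that Gaussian convolution almost commutes with Langevin dynamics, and that the action of the Langevin semigroup on Lipschitz functions depends H\"older-continuously on $\mu$, uniformly in the dimension. We also answer a question of Klartag and Lehec: the operator inequality $P_sQ_s \geq e^{sL}$ can fail, as can all of its fractional powers, but it always holds after taking logarithms.
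\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure in $\RR^n$ with a log-concave density $\rho$. Two evolutions play a leading part in the study of such measures. The first is the {\it Langevin semigroup} $S_t = e^{tL}$, where $L = L_\mu$ is the self-adjoint operator in $L^2(\mu)$ associated with the Dirichlet form
$$ \cE_\mu(f) = \int_{\RR^n} |\nabla f|^2 d\mu . $$
When $\rho$ is smooth and positive, $L = \Delta + \nabla(\log\rho)\cdot\nabla$. When $\mu$ is uniform on a convex body, $L$ is the Neumann Laplacian and $(S_t)$ describes reflected Brownian motion.

The second is the {\it heat flow} $\mu_s = \mu * \gamma_s$, where $\gamma_s$ is the centered Gaussian density of covariance $s\cdot\id$. Following Klartag and Putterman \cite{KP}, set
$$ P_s g = g * \gamma_s, \qquad Q_s f = \frac{P_s(f\rho)}{P_s\rho}, \qquad K_s = P_s Q_s . $$
The contraction $Q_s: L^2(\mu) \rightarrow L^2(\mu_s)$ is the adjoint of $P_s$. The Markov operator $K_s$ adds Gaussian noise to a point and then draws a new point from the posterior distribution. In the algorithmic literature it is known as the {\it proximal sampler} \cite{LST, CCSW}.

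A comparison between these two evolutions is one of the ingredients of the polylogarithmic bound of Klartag and Lehec \cite{KL} for the Kannan-Lov\'asz-Simonovits conjecture, a conjecture for which a proof is now available \cite{BKL}. They used the inequality
\begin{equation} \langle K_s f, f\rangle_{L^2(\mu)} \geq \exp\left(-s\, \cE_\mu(f)\right) \qquad \text{when } \|f\|_{L^2(\mu)} = 1, \label{eq_scalar} \end{equation}
which goes back to \cite{KP}. In \cite[Remark 3.3]{KL} they raised the question of whether in fact
\begin{equation} P_s Q_s \geq e^{sL} \label{eq_question} \end{equation}
as operators. Further work has shown that the two evolutions approach equilibrium at comparable {\it rates}. This is the case for the spectral gap (Klartag and Ordentlich \cite{KO}, see also \cite{transfer}), for relative entropy (Chen, Chewi, Salim and Wibisono \cite{CCSW}) and for Fisher information (Wibisono \cite{Wib}).

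Here we compare the evolutions themselves. At first sight the dimension should intervene. A step of the chain may move a point by a distance of order $\sqrt{ns}$. In a cube, a fraction of about $\sqrt{s}$ of the coordinates meet the boundary at each step, and for these the chain and the diffusion obey different rules. Nevertheless the laws of the two processes remain close.

Write $W_2$ for the quadratic Wasserstein distance and $\dtv(\alpha,\beta) = \sup_A |\alpha(A) - \beta(A)|$. For a probability measure $d\nu = f d\mu$, the relative entropy and the relative Fisher information are
$$ H(\nu|\mu) = \int_{\RR^n} f \log f \, d\mu, \qquad I(\nu|\mu) = 4\, \cE_\mu(\sqrt{f}) \in [0,\infty]. $$
Markov operators act on measures from the right. We say that $\nu$ is {\it admissible} if it has finite second moments and $H(\nu|\mu) < \infty$, and in this case we put
$$ \delta_s(\nu) = \min\left\{ s\sqrt{I(\nu|\mu)}, \ \sqrt{2 s H(\nu|\mu)} \right\}. $$

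\begin{theorem}\label{thm_main}
Let $\mu$ have a log-concave density in $\RR^n$ and let $\nu$ be admissible. Then for all $s > 0$ and all integers $k \geq 1$,
\begin{align}
W_2(\nu K_s^k, \nu S_{ks}) & \leq \delta_s(\nu), \label{eq_main_w} \\
\dtv(\nu K_s^k, \nu S_{ks}) & \leq 5 \sqrt{H(\nu|\mu)/k}, \label{eq_main_tv} \\
\| K_s^k - e^{ksL} \|_{L^2(\mu) \rightarrow L^2(\mu)} & \leq C/k, \label{eq_main_op}
\end{align}
where $C > 0$ is a universal constant.
\end{theorem}

There is no smoothness assumption, no restriction on the step size, and the error does not grow with time. For example, if $\nu$ is uniform on half of a convex body, then $k$ steps of size $t/k$ reproduce the law of reflected Brownian motion at time $t$ to within $5/\sqrt{k}$, whatever the body and the dimension. The bounds (\ref{eq_main_w}) and (\ref{eq_main_op}) are optimal up to universal constants.

The measures $\mu$ and $\mu_s$ may be almost mutually singular in high dimension. Yet the next theorem says that their dynamics are nearly conjugate. Write $S_t^{(s)}$ for the Langevin semigroup of $\mu_s$.

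\begin{theorem}\label{thm_commute}
Under the assumptions of Theorem \ref{thm_main}, for all $s,t > 0$,
\begin{align*}
W_2\left( (\nu S_t) * \gamma_s, \ (\nu * \gamma_s) S_t^{(s)} \right) & \leq 4\, \delta_s(\nu), \\
\| Q_s S_t - S_t^{(s)} Q_s \|_{L^2(\mu) \rightarrow L^2(\mu_s)} & \leq C s/t .
\end{align*}
If $t \geq s$, then the total variation distance between the two measures in the first line is at most $16\sqrt{s H(\nu|\mu)/t}$.
\end{theorem}

Ambrosio, Savar\'e and Zambotti \cite{ASZ} proved that Langevin dynamics is continuous under weak convergence of log-concave measures. Theorem \ref{thm_main} yields a modulus of continuity which involves neither the dimension nor the time.

\begin{corollary}\label{cor_stable}
Let $X, X'$ be random vectors in $\RR^n$ with log-concave densities, defined on the same probability space, and let $(S_t), (S_t')$ be the Langevin semigroups of their laws. Let $g$ be a $1$-Lipschitz function. Set $\eps^2 = \EE|X - X'|^2$ and $\sigma^2 = \var\, g(X)$. Then
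$$ \sup_{t > 0} \ \EE \left| S_t g(X) - S_t' g(X') \right|^2 \leq C \eps (\sigma + \eps), $$
where $C > 0$ is a universal constant.
\end{corollary}

Finally we return to (\ref{eq_question}), and determine which powers of this inequality are true.

\begin{theorem}\label{thm_log}
\begin{enumerate}
\item[(i)] If $\mu$ has a log-concave density in $\RR^n$, then for all $s > 0$, in the sense of quadratic forms,
$$ \log(1 - sL) \leq -\log (P_s Q_s) \leq -sL . $$
\item[(ii)] For every $n \geq 1$ there is an isotropic, log-concave probability measure in $\RR^n$ with a smooth, positive density, for which the inequality $(P_sQ_s)^{\theta} \geq c\, e^{tL}$ fails for every choice of $\theta, c, s, t > 0$.
\end{enumerate}
\end{theorem}

By Jensen's inequality, part (i) contains (\ref{eq_scalar}). We should say that these results give no new bound on the isoperimetric constant, and that we do not address the cost of implementing a step of the chain.

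The main point in the proof of Theorem \ref{thm_main} is that the proximal sampler satisfies, with no error term, the variational inequality which characterizes the gradient flow of the entropy. It was observed in \cite{CCSW} that the chain is an entropic regularization of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}, and convexity along transport maps was applied to Gibbs samplers by Ascolani, Lavenant and Zanella \cite{ALZ}. The passage from a variational inequality to an error estimate follows the doubling of variables in \cite{NSV} and \cite[Chapter 4]{AGS}. The idea of deducing an operator norm estimate from a comparison of resolvents is familiar from the theory of product formulas, see \cite{NZ}. Theorem \ref{thm_log}(i) combines the flow of Kim and Milman \cite{KM}, used in the same context in \cite{KP}, with an operator inequality of Furuta type.

\medskip The letters $c, C$ stand for positive universal constants unless we say otherwise. We write $H^1(\mu)$ for the domain of $\cE_\mu$. It consists of the functions in $L^2(\mu)$ whose weak gradient, taken in the interior of the support of $\mu$, belongs to $L^2(\mu)$. Smooth, compactly-supported functions on $\RR^n$ are dense in this space \cite[Appendix]{BK}.

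\section{Gibbs samplers along the heat flow}\label{sec_setup}

It is useful to work in a setting in which adding the noise and removing it are on an equal footing. Fix $s > 0$. Let $V_1, V_2: \RR^n \rightarrow \RR \cup \{+\infty\}$ be convex functions such that
\begin{equation} \exp\left( -V_1(x) - V_2(y) - \frac{|x-y|^2}{2s} \right) \label{eq_joint} \end{equation}
is the density of a probability measure $m$ on $\RR^n \times \RR^n$. The two marginals $\mu$ and $\tilde\mu$ of $m$ are log-concave, by Pr\'ekopa's theorem. Write $p_x$ for the conditional law of $y$ given $x$, and $q_y$ for the conditional law of $x$ given $y$. Thus the density of $q_y$ is proportional to
$$ x \mapsto \exp\left( \frac{\langle x, y\rangle}{s} - \frac{|x|^2}{2s} - V_1(x) \right), $$
which makes sense for every $y \in \RR^n$. Define
$$ Pg(x) = \int g\, dp_x, \qquad Qf(y) = \int f\, dq_y, \qquad K = PQ . $$
The operator $Q: L^2(\mu) \rightarrow L^2(\tilde\mu)$ is the adjoint of $P$. If $\nu$ has density $f$ with respect to $\mu$, then $\nu P$ has density $Qf$ with respect to $\tilde\mu$.

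When $V_2$ is constant we recover $\tilde\mu = \mu_s$, $P = P_s$, $Q = Q_s$ and $K = K_s$. Exchanging the roles of $x$ and $y$, anything that we prove about $K$ and $\mu$ applies also to $Q_sP_s$ and $\mu_s$.

The measures $q_y$ are more log-concave than the Gaussian measure of covariance $s\cdot\id$. They therefore satisfy the Poincar\'e, Talagrand and logarithmic Sobolev inequalities
\begin{equation} \var_{q_y}(f) \leq s \int |\nabla f|^2 dq_y, \qquad W_2^2(\pi, q_y) \leq 2s\, H(\pi|q_y) \leq s^2 I(\pi|q_y), \label{eq_BE} \end{equation}
for all functions $f$ and probability measures $\pi$ for which the terms are defined; see \cite{BGL, AGS}. In particular $\cov(q_y) \leq s\cdot\id$. The logarithm of the normalizing constant of $q_y$ thus has Hessian $\cov(q_y)/s^2 \leq \id/s$ as a function of $y$. Since $H(q_y|q_{y'})$ is the remainder in a first order Taylor expansion of this function,
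\begin{equation} H(q_y|q_{y'}) \leq \frac{|y-y'|^2}{2s} \qquad \text{and hence} \qquad W_2(q_y, q_{y'}) \leq |y-y'| . \label{eq_shift} \end{equation}
The same holds for the measures $p_x$. It follows that $P$ and $Q$, acting on measures, do not increase $W_2$. In particular $\nu K$ is admissible whenever $\nu$ is.

We need three standard properties of the Langevin semigroup of a log-concave measure. Let $\nu$ and $\pi$ be admissible and set $h(t) = H(\nu S_t|\mu)$. The curve $(\nu S_t)$ is the gradient flow of $H(\cdot|\mu)$ in Wasserstein space, see \cite{ASZ} and \cite[Chapters 2, 4 and 11]{AGS}. This means first that
\begin{equation} W_2^2(\nu S_t, \pi) \leq W_2^2(\nu,\pi) + 2\int_0^t \left[ H(\pi|\mu) - h(u) \right] du . \label{eq_evi_cont} \end{equation}
Second, $h$ is continuous, convex and non-increasing on $[0,\infty)$, and its right derivative satisfies
\begin{equation} h'(t) = -I(\nu S_t|\mu), \qquad W_2^2(\nu S_t, \nu S_{t+r}) \leq r \left[ h(t) - h(t+r) \right]. \label{eq_slope} \end{equation}
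Third, we have Wang's log-Harnack inequality, see \cite[Section 5.6]{BGL} and, for non-smooth densities, \cite{AGS2}:
\begin{equation} H(\nu S_t | \pi S_t) \leq \frac{W_2^2(\nu,\pi)}{4t}. \label{eq_harnack} \end{equation}

The following proposition is the discrete counterpart of (\ref{eq_evi_cont}), and it is the key to Theorem \ref{thm_main}.

\begin{proposition}\label{prop_evi}
For all admissible $\nu$ and $\pi$,
$$ W_2^2(\nu K, \pi) \leq W_2^2(\nu,\pi) + 2s \left[ H(\pi|\mu) - H(\nu P|\tilde\mu) \right]. $$
\end{proposition}

The entropy on the right is evaluated halfway through the step. This makes it comparable to the time average in (\ref{eq_evi_cont}), and it is the reason for the error of order $s$ in (\ref{eq_main_w}). The next lemma, which is a form of the local logarithmic Sobolev inequality and its reverse, plays the role of (\ref{eq_slope}). Its consequence that the Fisher information decreases along the chain appears in \cite{Wib}.

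\begin{lemma}\label{lem_diss}
For every admissible $\nu$,
$$ \frac{s}{2}\, I(\nu P|\tilde\mu) \leq H(\nu|\mu) - H(\nu P|\tilde\mu) \leq \frac{s}{2}\, I(\nu|\mu). $$
\end{lemma}

For the operator norm estimates we use the $L^2$ version of this lemma. At the level of spectral gaps it may be found in \cite[Theorem 1.1]{KO}.

\begin{lemma}\label{lem_sandwich}
For $f \in H^1(\mu)$,
\begin{equation} s\, \cE_{\tilde\mu}(Qf) \leq \|f\|_{L^2(\mu)}^2 - \|Qf\|_{L^2(\tilde\mu)}^2 \leq s\, \cE_\mu(f), \label{eq_L2diss} \end{equation}
and the first inequality holds for all $f \in L^2(\mu)$. Consequently,
\begin{equation} 1 + sL \leq K \leq (1 - sL)^{-1}. \label{eq_sandwich} \end{equation}
\end{lemma}

These three statements are proven in Section \ref{sec_step}. Sections \ref{sec_log} and \ref{sec_counter} contain the two parts of Theorem \ref{thm_log}, and the remaining results are deduced in Section \ref{sec_proof}.

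\section{A single step of the chain}\label{sec_step}

\begin{proof}[Proof of Proposition \ref{prop_evi}]
Let $(X,X')$ be an optimal coupling of $\nu$ and $\pi$. Given $(X,X')$, draw $Y$ from $p_X$, so that $Y$ has law $\nu P$. Let $m'$ be the law of the mismatched pair $(X',Y)$. We compute $H(m'|m)$ by the chain rule in two ways.

Given $X'$, the law of $Y$ is the mixture $\EE[p_X|X']$. By the convexity of relative entropy and by (\ref{eq_shift}),
$$ H(m'|m) \leq H(\pi|\mu) + \EE\, H(p_X|p_{X'}) \leq H(\pi|\mu) + \frac{W_2^2(\nu,\pi)}{2s}. $$
Now condition on $Y$ instead, and write $\pi_Y$ for the law of $X'$ given $Y$. By Talagrand's inequality (\ref{eq_BE}),
$$ H(m'|m) = H(\nu P|\tilde\mu) + \EE\, H(\pi_Y|q_Y) \geq H(\nu P|\tilde\mu) + \frac{\EE\, W_2^2(\pi_Y,q_Y)}{2s}. $$
Therefore
\begin{equation} \EE\, W_2^2(\pi_Y,q_Y) \leq W_2^2(\nu,\pi) + 2s\left[ H(\pi|\mu) - H(\nu P|\tilde\mu) \right]. \label{eq_evi_strong} \end{equation}
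Since $\EE \pi_Y = \pi$ and $\EE q_Y = \nu K$, the left-hand side is at least $W_2^2(\pi,\nu K)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_diss}]
Let $f = d\nu/d\mu$. The middle term equals
$$ \int \ent_{q_y}(f)\, d\tilde\mu(y), \qquad \text{where} \quad \ent_{q_y}(f) = Q(f\log f)(y) - Qf(y)\log Qf(y). $$
The upper bound follows by integrating the logarithmic Sobolev inequality (\ref{eq_BE}). For the lower bound, note that $Qf$ is a ratio of two Laplace transforms, both finite in the interior of the support of $\tilde\mu$. It is thus smooth there, and
\begin{equation} \nabla Qf(y) = \frac{1}{s}\, \cov_{q_y}(f, x). \label{eq_grad} \end{equation}
Let $\nu_y$ be the probability measure with density $f/Qf(y)$ with respect to $q_y$. By (\ref{eq_grad}), the vector $s\nabla \log Qf(y)$ is the difference between the barycenters of $\nu_y$ and $q_y$. Hence
$$ s^2 |\nabla \log Qf(y)|^2 \leq W_2^2(\nu_y,q_y) \leq 2s\, H(\nu_y|q_y) = 2s\, \frac{\ent_{q_y}(f)}{Qf(y)} . $$
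Multiply by $Qf(y)/(2s)$ and integrate with respect to $\tilde\mu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_sandwich}]
The middle term in (\ref{eq_L2diss}) equals $\int \var_{q_y}(f)\, d\tilde\mu(y)$. The upper bound follows from the Poincar\'e inequality (\ref{eq_BE}), and it says that $1 - K \leq -sL$. From (\ref{eq_grad}) and $\cov(q_y) \leq s\cdot\id$ we get $s|\nabla Qf(y)|^2 \leq \var_{q_y}(f)$, which gives the lower bound.

The lower bound with the roles of $x$ and $y$ exchanged states that $(1 - sL)^{1/2}P$ is a contraction from $L^2(\tilde\mu)$ to $L^2(\mu)$. Denote it by $T$. Then
$$ K = PP^* = (1-sL)^{-1/2}\, TT^*\, (1-sL)^{-1/2} \leq (1 - sL)^{-1}. \qedhere $$
\end{proof}

We record two consequences of Lemma \ref{lem_diss}. For an admissible $\nu$ and an integer $j \geq 0$, put
$$ H_j = H(\nu K^j|\mu), \qquad H_{j+1/2} = H(\nu K^j P|\tilde\mu), $$
and define $I_j$ and $I_{j+1/2}$ in the same way. Applying the lemma to both halves of a step,
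\begin{equation} \frac{s}{2} I_{j+1} \leq H_{j+1/2} - H_{j+1} \leq \frac{s}{2} I_{j+1/2} \leq H_j - H_{j+1/2} \leq \frac{s}{2} I_j . \label{eq_chain} \end{equation}
Thus $(I_j)$ is non-increasing and $sI_{j+1} \leq H_j - H_{j+1}$. By summation,
\begin{equation} I(\nu K^j|\mu) \leq \frac{H(\nu|\mu)}{js} \qquad (j \geq 1). \label{eq_fisher_decay} \end{equation}

The second consequence is that a single step is small in total variation.

\begin{lemma}\label{lem_onestep}
Let $\nu$ be admissible and let $0 < r \leq s$. Then both $\dtv(\nu,\nu K)$ and $\dtv(\nu,\nu S_r)$ are at most
$$ \min\left\{ \frac12 \sqrt{s I(\nu|\mu)}, \ \sqrt{H(\nu|\mu)/2} \right\}. $$
\end{lemma}

\begin{proof}
The relative entropy of $\nu(dx)p_x(dy)$ with respect to $(\nu P)(dy)q_y(dx)$ is $H(\nu|\mu) - H(\nu P|\tilde\mu)$. Passing to the first marginals,
$$ H(\nu|\nu K) \leq H(\nu|\mu) - H(\nu P|\tilde\mu) \leq \min\left\{ \frac{s}{2} I(\nu|\mu),\, H(\nu|\mu) \right\}. $$
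The kernel $S_{r/2}$ is reversible, so the same argument gives $H(\nu|\nu S_r) \leq h(0) - h(r/2)$. By (\ref{eq_slope}) and the convexity of $h$, this is bounded by the same minimum. Now use Pinsker's inequality $\dtv \leq \sqrt{H/2}$.
\end{proof}

\section{Taking logarithms}\label{sec_log}

In this section we prove Theorem \ref{thm_log}(i). Its left-hand inequality follows from (\ref{eq_sandwich}), since $x \mapsto \log(x+\eta)$ is operator monotone for every $\eta > 0$. For the right-hand inequality we write $Q_s$ as a time-ordered exponential of a decreasing family of operators.

We quote two results on bounded operators. Fujii, Furuta and Kamei \cite{FFK} proved that if $M$ and $N$ are positive and invertible with $\log M \geq \log N$, then for all $p, r > 0$,
\begin{equation} \left( N^{r/2} M^p N^{r/2} \right)^{r/(p+r)} \geq N^r . \label{eq_furuta} \end{equation}
Hansen \cite{Han} proved that $\varphi(T^*MT) \geq T^*\varphi(M)T$ whenever $T$ is a contraction, $M \geq 0$, and $\varphi$ is operator monotone on $[0,\infty)$ with $\varphi(0) = 0$.

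\begin{lemma}\label{lem_product}
Let $A_0,\ldots,A_{\ell-1}$ be non-negative self-adjoint operators in a Hilbert space whose closed quadratic forms satisfy $\fa_0 \geq \fa_1 \geq \dotsb \geq \fa_{\ell-1}$. Let $\tau > 0$ and set $R = e^{-\tau A_{\ell-1}/2} \cdots e^{-\tau A_0/2}$. Then for all $\eta > 0$ and all $g$ in the domain of $\fa_0$,
$$ -\langle \log(R^*R + \eta) g, g \rangle \leq \ell \tau\, \fa_0(g). $$
\end{lemma}

\begin{proof}
Suppose first that the operators are bounded. We show by induction on $\ell$ that $-\log R^*R \leq \ell\tau A_0$. For $\ell = 1$ there is equality. For $\ell \geq 2$ write $R = R_1 e^{-\tau A_0/2}$ and $p = (\ell-1)\tau$. By the induction hypothesis, $-\log R_1^*R_1 \leq pA_1 \leq pA_0$. We may thus apply (\ref{eq_furuta}) with $M = (R_1^*R_1)^{1/p}$, $N = e^{-A_0}$ and $r = \tau$, and obtain
$$ (R^*R)^{1/\ell} \geq e^{-\tau A_0}. $$
Taking logarithms completes the induction.

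In general, replace $A_j$ by $A_j(1+\kappa A_j)^{-1} = \kappa^{-1}\left[1 - (1+\kappa A_j)^{-1}\right]$ for $\kappa > 0$. These operators are bounded, they decrease with $j$, and they are dominated by $A_j$. As $\kappa \rightarrow 0$, the corresponding products and their adjoints converge strongly to $R$ and $R^*$. Since $\log(x+\eta)$ is continuous on $[0,1]$, the inequality passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_log}(i)]
Fix $0 < \eps < s$. For $u \in [\eps,s]$ write the density of $\mu_u$ as $e^{-U_u}$. This function is smooth, and $0 \leq \nabla^2 U_u \leq \id/\eps$. Consider the flow
$$ \partial_u T_u = \frac12 \nabla U_u \circ T_u, \qquad T_\eps = \id . $$
The heat equation for $\mu_u$ is the continuity equation of this flow, so $T_u$ is a bi-Lipschitz diffeomorphism that pushes $\mu_\eps$ to $\mu_u$. Let $J_u$ be its Jacobian matrix. For a fixed vector $v$,
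$$ \partial_u |J_u v|^2 = \langle \nabla^2 U_u(T_u) J_u v, J_u v \rangle \in \left[ 0, \, |J_uv|^2/\eps \right]. $$
Hence the forms
$$ \fa_u(\phi) := \cE_{\mu_u}(\phi \circ T_u^{-1}) = \int \langle (J_u^T J_u)^{-1} \nabla\phi, \nabla\phi \rangle\, d\mu_\eps $$
have the common domain $H^1(\mu_\eps)$ and satisfy
\begin{equation} \fa_{u'} \leq \fa_u \leq e^{(u'-u)/\eps}\, \fa_{u'} \qquad (u \leq u'). \label{eq_forms} \end{equation}
Write $A_u$ for the operator in $L^2(\mu_\eps)$ associated with $\fa_u$.

Let $f$ be a bounded function and set $f_u = Q_uf$. The first two spatial derivatives of $f_u$ are multiples of joint cumulants of $f$ and $x$ under a uniformly log-concave measure. They are therefore bounded, uniformly in $u \in [\eps,s]$. Both $e^{-U_u}$ and $f_ue^{-U_u}$ solve the heat equation, whence
$$ \partial_u f_u = \frac12 L_{\mu_u} f_u - \frac12 \nabla U_u \cdot \nabla f_u . $$
The function $L_{\mu_u}f_u$ grows at most linearly. It follows that $\phi_u = f_u \circ T_u$ is a continuously differentiable curve in $L^2(\mu_\eps)$, with
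$$ \partial_u \phi_u = -\frac12 A_u \phi_u, \qquad \int_\eps^s \fa_u(\phi_u)\, du \leq \|\phi_\eps\|^2_{L^2(\mu_\eps)} \leq \|f\|^2_{L^2(\mu)} . $$

We now freeze the coefficients. Let $\tau = (s-\eps)/\ell$ and $u_j = \eps + j\tau$. Let $\psi_u$ solve $\partial_u\psi_u = -\frac12 A_{u_j}\psi_u$ on each interval $(u_j,u_{j+1})$, starting from $\psi_\eps = \phi_\eps$. Then $\psi_s = R_\ell Q_\eps f$, where $R_\ell$ is the product in Lemma \ref{lem_product} formed from $A_{u_0},\ldots,A_{u_{\ell-1}}$. Put $w = \phi - \psi$ and $\beta = e^{\tau/\eps} - 1$. For $u \in (u_j,u_{j+1})$, by (\ref{eq_forms}),
\begin{align*}
\partial_u \|w\|_{L^2(\mu_\eps)}^2 & = -\fa_{u_j}(w) + (\fa_{u_j} - \fa_u)(\phi,w) \\
& \leq -\fa_{u_j}(w) + \beta \sqrt{\fa_u(\phi)\, \fa_{u_j}(w)} \leq \frac{\beta^2}{4}\, \fa_u(\phi).
\end{align*}
Thus $\|R_\ell Q_\eps f - (Q_sf)\circ T_s\|_{L^2(\mu_\eps)} \leq \beta \|f\|_{L^2(\mu)}/2$, and by density this holds for all $f \in L^2(\mu)$. Composition with $T_s$ is an isometry from $L^2(\mu_s)$ to $L^2(\mu_\eps)$. We conclude that, in operator norm,
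\begin{equation} Q_\eps^* R_\ell^* R_\ell Q_\eps \longrightarrow Q_s^*Q_s = K_s \qquad (\ell \rightarrow \infty). \label{eq_conv} \end{equation}

Let $f \in H^1(\mu)$ and $0 < \eta < 1$. Apply Hansen's inequality with $\varphi(x) = \log(x+\eta) - \log\eta$ and $T = Q_\eps$, and then Lemma \ref{lem_product}. This gives
$$ -\left\langle \log(Q_\eps^* R_\ell^* R_\ell Q_\eps + \eta) f, f \right\rangle \leq (s-\eps)\, \cE_{\mu_\eps}(Q_\eps f) + \log\frac1\eta \cdot \left( \|f\|_{L^2(\mu)}^2 - \|Q_\eps f\|_{L^2(\mu_\eps)}^2 \right). $$
By (\ref{eq_L2diss}), with $\eps$ in place of $s$, the right-hand side is at most $(s + \eps\log\frac1\eta)\,\cE_\mu(f)$. Let $\ell \rightarrow \infty$ using (\ref{eq_conv}), then $\eps \rightarrow 0$, and finally $\eta \rightarrow 0$ using monotone convergence. We obtain $-\langle \log(K_s) f, f\rangle \leq s\, \cE_\mu(f)$.
\end{proof}

\section{Failure of the inequality for positive powers}\label{sec_counter}

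In this section we prove Theorem \ref{thm_log}(ii). The obstruction is that the range of $P_s$ consists of entire functions, while eigenfunctions of $L$ need not be analytic.

\begin{lemma}\label{lem_analytic}
Let $\mu$ be a probability measure on $\RR$ with a continuous, positive density, and let $s > 0$ and $0 < \theta \leq 1$. Then every function in the range of $K_s^{\theta/2}$ agrees almost everywhere with a real-analytic function.
\end{lemma}

\begin{proof}
In this proof constants may depend on all of the data, except for the index $j$ and the function $g$ below. The density $\rho_s$ of $\mu_s$ satisfies $\rho_s(y) \geq c\, e^{-(|y|+1)^2/(2s)}$. For $z$ in a compact set $D \subseteq \mathbb{C}$ we have $|\gamma_s(z-y)|^2 \leq Ce^{-y^2/s + C|y|}$. By the Cauchy-Schwarz inequality, for every $g \in L^2(\mu_s)$ the function $P_sg$ is entire and
\begin{equation} \sup_D |P_sg| \leq C \|g\|_{L^2(\mu_s)} . \label{eq_entire} \end{equation}

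Let $\phi$ be in the range of $K_s^{\theta/2}$. For $j \geq 0$ let $\phi_j$ be its spectral component with respect to $K_s$ in the interval $(e^{-2j-2}, e^{-2j}]$. Then $\phi = \sum_j \phi_j$ and $\|\phi_j\|_{L^2(\mu)} \leq Ce^{-\theta j}$. Moreover $\phi_j = P_sg_j$ for $g_j = Q_sK_s^{-1}\phi_j$, and
$$ \|g_j\|_{L^2(\mu_s)} = \|K_s^{-1/2}\phi_j\|_{L^2(\mu)} \leq Ce^{j} . $$
By (\ref{eq_entire}), $|\phi_j| \leq Ce^j$ on compact subsets of $\mathbb{C}$, and the same is true for each derivative of $\phi_j$. On a compact interval $J$, the Gagliardo-Nirenberg inequality with sufficiently many derivatives now gives $\sup_J |\phi_j| \leq Ce^{-\theta j/2}$. By the two-constants theorem, $|\phi_j| \leq Ce^{-\theta j/4}$ in a complex neighborhood of the interior of $J$ which does not depend on $j$. The series $\sum_j\phi_j$ converges uniformly there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_log}(ii)]
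The statement is unaffected by dilating the measure. It also passes to product measures, by considering functions of the first coordinate. It thus suffices to give an even example with $n = 1$.

Let $\chi$ be a non-zero, even, smooth, compactly-supported function with $\chi'' \geq -1/2$. Let $\mu$ have density proportional to $\exp(-x^2/2 - \chi(x))$. This measure is uniformly log-concave, so $L$ has discrete spectrum. Let $\phi$ be a non-constant eigenfunction of norm one. It is smooth and satisfies
\begin{equation} \phi'' - (x + \chi')\phi' + \lambda\phi = 0 . \label{eq_ode} \end{equation}
Suppose that $K_s^\theta \geq ce^{tL}$. Since $K_s \leq 1$ we may assume that $\theta \leq 1$. Then for all $f \in L^2(\mu)$,
$$ \langle f,\phi\rangle^2 \leq e^{t\lambda} \langle e^{tL}f,f\rangle \leq c^{-1}e^{t\lambda}\, \|K_s^{\theta/2}f\|^2 . $$
By the Riesz representation theorem, $\phi$ lies in the range of $K_s^{\theta/2}$. It is therefore real-analytic, by Lemma \ref{lem_analytic}. The function $\phi'' - x\phi' + \lambda\phi$ vanishes outside the support of $\chi$, and hence everywhere. Comparing with (\ref{eq_ode}), we get $\chi'\phi' \equiv 0$. So $\phi'$ vanishes on an interval and $\phi$ is constant, a contradiction.
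\end{proof}

\section{Proofs of the main results}\label{sec_proof}

We prove Theorem \ref{thm_main} for the general operator $K$ of Section \ref{sec_setup}, with $\mu$ the first marginal of (\ref{eq_joint}). Abbreviate $H = H(\nu|\mu)$ and $I = I(\nu|\mu)$.

\begin{proof}[Proof of (\ref{eq_main_w})]
Recall the sequences $H_j$, $H_{j+1/2}$ and $I_j$ from Section \ref{sec_step}, and the function $h(t) = H(\nu S_t|\mu)$. Set
$$ h_l = h(ls), \qquad \bar h_l = \frac1s \int_{ls}^{(l+1)s} h(u)\, du, \qquad a_{j,l} = W_2^2(\nu K^j, \nu S_{ls}). $$
Proposition \ref{prop_evi} and inequality (\ref{eq_evi_cont}) give
$$ a_{j+1,l} \leq a_{j,l} + 2s\,(h_l - H_{j+1/2}), \qquad a_{j,l+1} \leq a_{j,l} + 2s\,(H_j - \bar h_l). $$
We may pass from $(j,j)$ to $(j+1,j+1)$ in two orders, which yield
\begin{align}
a_{j+1,j+1} - a_{j,j} & \leq 2s \left( h_j - \bar h_j + H_{j+1} - H_{j+1/2} \right), \label{eq_order1} \\
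a_{j+1,j+1} - a_{j,j} & \leq 2s \left( h_{j+1} - \bar h_j + H_j - H_{j+1/2} \right). \label{eq_order2}
\end{align}
Since $H_{j+1} \leq H_{j+1/2}$ and $\bar h_j \geq h_{j+1}$, the right-hand side of (\ref{eq_order1}) is at most $2s(h_j - h_{j+1})$. Summing over $j$, we get $a_{k,k} \leq 2sH$.

Assume now that $I < \infty$. Averaging (\ref{eq_order1}) and (\ref{eq_order2}) produces two second differences:
$$ a_{j+1,j+1} - a_{j,j} \leq s \left( H_j - 2H_{j+1/2} + H_{j+1} \right) + s \left( h_j - 2\bar h_j + h_{j+1} \right). $$
By (\ref{eq_chain}), the first bracket is at most $\frac{s}{2}(I_j - I_{j+1})$. Since $h$ is convex, the second bracket equals
$$ \frac1s \int_{(js,(j+1)s)} (u - js)\big((j+1)s - u\big)\, dh'(u) \leq \frac{s}{4} \left[ h'((j+1)s) - h'(js) \right]. $$
Both bounds telescope. As $h'(0) = -I$ and $h' \leq 0$, we obtain $a_{k,k} \leq \frac34 s^2 I$.
\end{proof}

\begin{proof}[Proof of (\ref{eq_main_tv})]
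For $k = 1$ this follows from Lemma \ref{lem_onestep}, so let $k \geq 2$. We interpolate between the two measures by
$$ \alpha_i = \nu K^{k-i} S_{is} \qquad (0 \leq i \leq k). $$
Let $1 \leq i < i' \leq k$ and $\beta = \nu K^{k-i'}$. Then $\alpha_i$ and $\alpha_{i'}$ are the images under $S_{is}$ of $\beta K^{i'-i}$ and $\beta S_{(i'-i)s}$. By Pinsker's inequality, (\ref{eq_harnack}) and (\ref{eq_main_w}),
\begin{equation} \dtv(\alpha_i,\alpha_{i'}) \leq \frac{\delta_s(\nu K^{k-i'})}{\sqrt{8is}} . \label{eq_block} \end{equation}
Let $M$ be the largest power of two with $M \leq k/2$, so that $M > k/4$. If $2i \leq M$, then (\ref{eq_fisher_decay}) gives $\delta_s(\nu K^{k-2i})^2 \leq 2sH/k$. Also $\delta_s(\nu)^2 \leq 2sH$. Thus (\ref{eq_block}) implies
$$ \dtv(\alpha_i,\alpha_{2i}) \leq \frac12 \sqrt{\frac{H}{ik}} \quad (2i \leq M), \qquad \dtv(\alpha_M,\alpha_k) \leq \sqrt{\frac{H}{k}} . $$
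Finally, Lemma \ref{lem_onestep} applied to $\nu K^{k-1}$, together with (\ref{eq_fisher_decay}), shows that
$$ \dtv(\alpha_0,\alpha_1) \leq \sqrt{s I_{k-1}} \leq \sqrt{2H/k}. $$
Add these bounds along $0,1,2,4,\ldots,M,k$, and note that $\sqrt2 + \frac12\sum_{l \geq 0} 2^{-l/2} + 1 < 5$.
\end{proof}

\begin{proof}[Proof of (\ref{eq_main_op})]
We may assume that $k \geq 2$. Set
$$ R_1 = (1 - ksL)^{-1}, \qquad R_2 = \left(1 + k(1-K)\right)^{-1}. $$
The left-hand inequality in (\ref{eq_sandwich}) gives $R_1 \leq R_2$. The function $\psi(x) = x/(k - (k-1)x)$ is operator monotone on $[0,1]$ and maps $(1-sL)^{-1}$ to $R_1$. The right-hand inequality in (\ref{eq_sandwich}) thus gives $\psi(K) \leq R_1$. For $0 \leq b \leq 1$,
$$ \frac{1}{1+kb} - \psi(1-b) = \frac{kb^2}{(1+kb)(1+(k-1)b)} \leq \frac1k . $$
Therefore $0 \leq R_2 - R_1 \leq R_2 - \psi(K) \leq 1/k$.

Let $\varphi$ be a smooth, compactly-supported function on $\RR$ with $\varphi(r) = e^{1-1/r}$ for $0 < r \leq 1$. By Fourier inversion and the inequality $\|e^{i\xi R_1} - e^{i\xi R_2}\| \leq |\xi|\, \|R_1 - R_2\|$,
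$$ \| e^{ksL} - e^{-k(1-K)} \| = \|\varphi(R_1) - \varphi(R_2)\| \leq C/k . $$
It remains to note that $0 \leq K \leq 1$ and that $|e^{-kb} - (1-b)^k| \leq kb^2e^{-(k-1)b}/2 \leq C/k$ for $b \in [0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_commute}]
Let $\tilde K_s = Q_sP_s$. We have just shown that Theorem \ref{thm_main} applies to $\tilde K_s$ and $\mu_s$ as well. The two chains are intertwined exactly:
\begin{equation} (\nu K_s^k) * \gamma_s = (\nu * \gamma_s)\tilde K_s^k, \qquad Q_sK_s^k = \tilde K_s^k Q_s . \label{eq_intertwine} \end{equation}
Convolution with $\gamma_s$ increases neither $W_2$ nor $\dtv$. By Lemma \ref{lem_diss}, the entropy and the Fisher information of $\nu * \gamma_s$ relative to $\mu_s$ are at most $H$ and $I$.

Let $k = \lfloor t/s \rfloor$. By (\ref{eq_slope}) we have $W_2(\nu S_t,\nu S_{ks}) \leq \delta_s(\nu)$, so that $W_2(\nu S_t,\nu K_s^k) \leq 2\delta_s(\nu)$ by (\ref{eq_main_w}). The same bound holds for $\nu * \gamma_s$, and the first inequality follows from (\ref{eq_intertwine}).

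Suppose that $t \geq s$, so that $k \geq t/(2s)$. The convexity of $h$ gives $I(\nu S_{ks}|\mu) \leq H/(ks)$. By Lemma \ref{lem_onestep} and (\ref{eq_main_tv}),
$$ \dtv(\nu S_t,\nu K_s^k) \leq \left( \tfrac12 + 5 \right) \sqrt{H/k} . $$
Again the same bound holds for $\nu * \gamma_s$, and the total is at most $11\sqrt{H/k} \leq 16\sqrt{sH/t}$.

By the spectral theorem, $\|S_t - S_{ks}\| \leq \sup_{\lambda \geq 0} s\lambda e^{-ks\lambda} \leq 1/k$. Hence $\|S_t - K_s^k\|$ and $\|S_t^{(s)} - \tilde K_s^k\|$ are at most $C/k$, and (\ref{eq_intertwine}) gives the operator norm bound. For $t < s$ this bound is trivial.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_stable}]
We may assume that $\eps > 0$. Let $\mu$ and $\mu'$ be the laws of $X$ and $X'$. Fix $t > 0$ and an integer $k \geq 1$, and put $s = t/k$. Write $q_y$ and $q_y'$ for the posteriors of $\mu$ and $\mu'$ under Gaussian noise of variance $s$, and $K_s, K_s'$ for the two proximal samplers. We claim that if $Y$ has law $\mu_s$, then
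\begin{equation} \EE\, W_2^2(q_Y,q_Y') \leq 4\eps^2 . \label{eq_posterior} \end{equation}
Indeed, let $Y = X + \sqrt{s}G$ with $G$ a standard Gaussian vector independent of $(X,X')$, and let $\pi_Y$ be the law of $X'$ given $Y$. Repeat the derivation of (\ref{eq_evi_strong}) with the coupling $(X,X')$, with reference measure $\mu'$, and with $\nu = \mu$ and $\pi = \mu'$. That derivation did not use the finiteness of the entropy of $\nu$, and it gives $\EE\, W_2^2(\pi_Y,q_Y') \leq \eps^2$. On the other hand $q_Y$ is the law of $X$ given $Y$, so $\EE\, W_2^2(\pi_Y,q_Y) \leq \eps^2$. This proves (\ref{eq_posterior}).

We couple the two stationary chains, starting from $(X_0,X_0') = (X,X')$. Given $(X_j,X_j')$, add the same independent Gaussian vector of covariance $s\cdot\id$ to both points, obtaining $Y$ and $Y'$. Then draw $(X_{j+1},X_{j+1}')$ from the optimal coupling of $q_Y$ and $q_{Y'}'$. Write $\|\cdot\|_2$ for the $L^2$-norm on the probability space. By (\ref{eq_posterior}) and (\ref{eq_shift}),
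$$ \|X_{j+1} - X_{j+1}'\|_2 \leq \|W_2(q_Y,q_Y')\|_2 + \|W_2(q_Y',q_{Y'}')\|_2 \leq 2\eps + \|X_j - X_j'\|_2 . $$
Hence $\|X_k - X_k'\|_2 \leq (2k+1)\eps$. Each chain is Markov with respect to the joint filtration, so
$$ K_s^kg(X) - (K_s')^kg(X') = \EE\left[ g(X_k) - g(X_k') \,\middle|\, X,X' \right]. $$
The standard deviation of $g(X')$ is at most $\sigma + \eps$. Applying (\ref{eq_main_op}) to $g$ minus its mean, for each of the two measures, we get
$$ \|S_tg(X) - S_t'g(X')\|_2 \leq \frac{C(\sigma+\eps)}{k} + (2k+1)\eps . $$
Choose $k = \lceil \sqrt{1 + \sigma/\eps}\, \rceil$.
\end{proof}

\begin{remark}
Let $\mu$ be the standard Gaussian measure and let $\nu$ be its translate by a vector $v$. Then $I = 2H = |v|^2$, and $\nu K_s^k$ and $\nu S_{ks}$ are the translates of $\mu$ by $(1+s)^{-k}v$ and $e^{-ks}v$. Taking $s = 1/k$ shows that (\ref{eq_main_op}) and the bound $s\sqrt{I}$ in (\ref{eq_main_w}) cannot be improved by more than a constant factor. The case $k = s = 1$ does the same for the bound $\sqrt{2sH}$. Linear functions give equality in the left-hand inequality of Theorem \ref{thm_log}(i). We do not know whether the exponent of $k$ in (\ref{eq_main_tv}), or that of $\eps$ in Corollary \ref{cor_stable}, is optimal.
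\end{remark}

\begin{remark}
Neither log-concavity nor the assumption on the initial law can be dropped from (\ref{eq_main_tv}). Let $\mu$ be uniform on two intervals of equal length separated by a gap, and let $\nu$ be uniform on one of them. Then $\nu S_t = \nu$ for all $t$, while $\nu K_s^k$ converges to $\mu$. Next, let $\mu$ be the standard Gaussian measure and let $\nu$ be the Dirac mass at the origin. Then $\nu K_s^k$ and $\nu S_{ks}$ are Gaussian, with variances $1 - (1+s)^{-2k}$ and $1 - e^{-2ks}$ in each coordinate. For fixed $s$ and $k$, their total variation distance tends to one as $n \rightarrow \infty$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AGS} Ambrosio, L., Gigli, N., Savar\'e, G., {\it Gradient flows in metric spaces and in the space of probability measures.} Second edition, Birkh\"auser, 2008.

\bibitem{AGS2} Ambrosio, L., Gigli, N., Savar\'e, G., {\it Bakry-\'Emery curvature-dimension condition and Riemannian Ricci curvature bounds.} Ann. Probab. 43 (2015).

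\bibitem{ASZ} Ambrosio, L., Savar\'e, G., Zambotti, L., {\it Existence and stability for Fokker-Planck equations with log-concave reference measure.} Probab. Theory Related Fields 145 (2009).

\bibitem{ALZ} Ascolani, F., Lavenant, H., Zanella, G., {\it Entropy contraction of the Gibbs sampler under log-concavity.} arXiv:2410.00858.

\bibitem{BGL} Bakry, D., Gentil, I., Ledoux, M., {\it Analysis and geometry of Markov diffusion operators.} Springer, 2014.

\bibitem{BK} Barthe, F., Klartag, B., {\it Spectral gaps, symmetries and log-concave perturbations.} Bull. Hellenic Math. Soc. 64 (2020).

\bibitem{BKL} Bizeul, P., Klartag, B., Lehec, J., {\it Presenting a proof of the Kannan-Lov\'asz-Simonovits conjecture.} arXiv:2610.05474.

\bibitem{CCSW} Chen, Y., Chewi, S., Salim, A., Wibisono, A., {\it Improved analysis for a proximal algorithm for sampling.} arXiv:2202.06386.

\bibitem{transfer} {\it A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains.} arXiv:2612.42881.

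\bibitem{FFK} Fujii, M., Furuta, T., Kamei, E., {\it Furuta's inequality and its application to Ando's theorem.} Linear Algebra Appl. 179 (1993).

\bibitem{Han} Hansen, F., {\it An operator inequality.} Math. Ann. 246 (1980).

\bibitem{JKO} Jordan, R., Kinderlehrer, D., Otto, F., {\it The variational formulation of the Fokker-Planck equation.} SIAM J. Math. Anal. 29 (1998).

\bibitem{KM} Kim, Y.-H., Milman, E., {\it A generalization of Caffarelli's contraction theorem via (reverse) heat flow.} Math. Ann. 354 (2012).

\bibitem{KL} Klartag, B., Lehec, J., {\it Bourgain's slicing problem and KLS isoperimetry up to polylog.} Geom. Funct. Anal. 32 (2022).

\bibitem{KO} Klartag, B., Ordentlich, O., {\it The strong data processing inequality under the heat flow.} arXiv:2406.03427.

\bibitem{KP} Klartag, B., Putterman, E., {\it Spectral monotonicity under Gaussian convolution.} arXiv:2107.09496.

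\bibitem{LST} Lee, Y. T., Shen, R., Tian, K., {\it Structured logconcave sampling with a restricted Gaussian oracle.} Conference on Learning Theory, 2021.

\bibitem{NZ} Neidhardt, H., Zagrebnov, V. A., {\it Trotter-Kato product formula and operator-norm convergence.} Comm. Math. Phys. 205 (1999).

\bibitem{NSV} Nochetto, R. H., Savar\'e, G., Verdi, C., {\it A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations.} Comm. Pure Appl. Math. 53 (2000).

\bibitem{Wib} Wibisono, A., {\it Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality.} arXiv:2502.05623.

\end{thebibliography}

\end{document}
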